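# $V$-fold penalization for identification: how many folds, and how much overpenalization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arlot proved that $V$-fold penalties are asymptotically optimal for prediction with any fixed number $V$ of folds. He conjectured that, once multiplied by a factor of order $\ln n$, they also identify the true model for any $V$. We ask how the factor needed for identification depends on $V$, and we answer for histograms with free breakpoints in heteroscedastic regression.

If the models may have one breakpoint too many, a factor of order $\ln n$ works if and only if $V\ge6$. If they may have two, it fails for every $V$, and for $V\ge4$ the critical factor is $(\ln n)^{(V-1)/(V-3)}$. If all partitions with breakpoints among $N$ given points compete, the critical factor is $\exp((1+o(1))\sqrt{\Lambda_V\ln N})$, where $\Lambda_4=2\ln3$ and $\Lambda_V=4\ln2/(V-3)$ for $V\ge5$. Below this threshold, we find the growth exponent of the selected dimension. With two or three folds, no subpolynomial factor works. The main tool is a sharp estimate of the number of points at which a function of bounded energy can interpolate a Gaussian random walk.

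## 1. Introduction

A model selection procedure can aim at prediction or at identification of the smallest correct model. The second goal calls for a heavier penalty, as the extra logarithm in BIC shows. Cross-validation can only penalize more by training on fewer data. In linear regression, consistency requires the training set to be a vanishing fraction of the sample (Shao [Sha93]; see also Yang [Yan06]), which $V$-fold cross-validation does not allow.

The $V$-fold penalties of Arlot [Arl08] extend Burman's corrected cross-validation [Bur89] and remove this constraint. They carry an overpenalization factor $\kappa$ that can be set independently of $V$. Their prediction performance is well studied. With $\kappa=1$ they are first-order optimal for histograms [Arl08], for strongly localized bases (Navarro and Saumard [NS17]) and in density estimation (Arlot and Lerasle [AL16]). In the variance computations of [AL16], $V$ only changes a constant, roughly $1+4/(V-1)$.

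For identification, Sect. 5.4 of [Arl08] conjectures that $\kappa\propto\ln n$ is consistent for every $V$. We know of no later result on this point. More generally, it does not seem to have been asked whether the two parameters remain independent when the goal is identification: *with $V$ folds, how large must $\kappa$ be?*

We study this question for histograms on an interval, with breakpoints chosen among $N$ candidates. Here a deterministic logarithmic penalty is consistent, a fact that goes back to Yao [Yao88]. For $V$-fold penalties with $V\ge4$, we find the following thresholds.

| Superfluous breakpoints allowed | Critical factor $\kappa$ |
|---|---|
| one | $(\ln n)^{2/(V-3)}$ |
| a fixed number, at least two | $(\ln n)^{(V-1)/(V-3)}$ |
| any number | $\exp\big((1+o(1))\sqrt{\Lambda_V\ln N}\big)$ |

With $V\le3$, every factor $n^{o(1)}$ fails in all three cases. In particular, the conjecture fails for every $V$, already for a polynomial collection of models of bounded dimension.

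Sect. 2 shows that the penalty is asymptotically the energy of an interpolant of a $(V-1)$-dimensional Brownian path. The number of folds thus acts as a spatial dimension. Sect. 3 treats polynomial collections, and Sect. 4 contains our main result, on the collection of all partitions. A discussion follows in Sect. 5. The probabilistic tools, including the interpolation theorem behind the last line of the table, are stated in App. A. Proofs are in App. B.

## 2. Identification with $V$-fold penalties

### 2.1. Framework

We observe $n$ i.i.d. pairs
$$Y_i=s(X_i)+\sigma(X_i)\epsilon_i,$$
where $X_i$ is uniform on $[0,1)$, $\mathbb E[\epsilon_i\mid X_i]=0$ and $\mathbb E[\epsilon_i^2\mid X_i]=1$. Their law does not depend on $n$. The following assumptions hold throughout.

- **(Ab)** Bounded data: $\|Y_i\|_\infty<\infty$.
- **(An)** Non-degenerate noise: $\sigma\ge\sigma_{\min}>0$.
- **(As)** $s$ is a step function with exactly $D^\star\ge1$ pieces. The set $A^\star$ consists of its jump points, $0$ and $1$.
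- **(Ag)** The candidate breakpoints form a deterministic grid $\mathcal G$ with $A^\star\subset\mathcal G\subset[0,1]$. Its spacings lie in $[1/(L_0N),L_0/N]$ for a constant $L_0$, and $\ln N/\ln n\to a\in(0,1)$.

Since the grid need not be regular, a design density bounded above and below reduces to this setting by the quantile transform.

A model $m$ is given by a set $A_m$ with $\{0,1\}\subset A_m\subset\mathcal G$. It consists of the functions that are constant on each of the $D_m$ cells between consecutive points of $A_m$. Its least-squares estimator is $\widehat s_m$. The true model $m^\star$ corresponds to $A^\star$. For fixed $r\in\{1,2,\dots,\infty\}$, let
$$\mathcal M_n^{(r)}=\{m: D_m\le D^\star+r\}.$$
Thus $r$ measures by how much the user's bound on the dimension exceeds the truth.

Fix $V\ge2$, let $n$ be a multiple of $V$, and let $B_1,\dots,B_V$ be a deterministic partition of $\{1,\dots,n\}$ into equal blocks. Denote by $P_n$ the empirical measure and by $\gamma$ the least-squares contrast. A superscript $(-j)$ means that block $B_j$ is left out. Algorithm 1 of [Arl08], with its constant $C=\kappa(V-1)$, selects a minimizer $\widehat m$ over $\mathcal M_n^{(r)}$ of
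$$\operatorname{crit}(m)=P_n\gamma(\widehat s_m)+\operatorname{pen}(m),\qquad \operatorname{pen}(m)=\frac{\kappa(V-1)}V\sum_{j=1}^V\big(P_n-P_n^{(-j)}\big)\gamma\big(\widehat s_m^{(-j)}\big).$$
We always assume that $\kappa=\kappa_n$ is deterministic, with $\kappa\ge1$ and $\ln\kappa=o(\ln n)$. We write *w.h.p.* for "with probability tending to one". All the estimators above are well defined w.h.p., and ties may be broken arbitrarily.

### 2.2. The criterion as a difference of energies

For a vector-valued function $f$ and $A=\{t_0<\dots<t_q\}$, define the *energy*
$$\mathcal E_f(A)=\sum_{i=1}^q\frac{|f(t_i)-f(t_{i-1})|^2}{t_i-t_{i-1}}.$$
It is the least value of $\int|g'|^2$ among functions $g$ equal to $f$ on $A$. Hence it is nondecreasing in $A$.

Put $d=V-1$ and $\tau(t)=\int_0^t\sigma^2$. Let $Z_0$ and $Z$ be independent standard Brownian motions in $\mathbb R$ and $\mathbb R^d$. Let $U$ be $Z\circ\tau$ minus its piecewise linear interpolant on $A^\star$, and define $U_0$ from $Z_0$ in the same way.

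**Proposition 1.** *There are constants $\eta,L>0$ and, for each $n$, a coupling of the data with $(Z_0,Z)$ such that the following holds w.h.p. First, $A_{\widehat m}\supset A^\star$. Second, uniformly over all $m$ with $A_m\supset A^\star$, and with $k=D_m-D^\star$,*
$$n\big[P_n\gamma(\widehat s_{m^\star})-P_n\gamma(\widehat s_m)\big]=\mathcal E_{U_0}(A_m)+O(kn^{-\eta})\le Lk\ln n,\tag{1}$$
$$n\big[\operatorname{pen}(m)-\operatorname{pen}(m^\star)\big]=\frac{2\kappa}d\,\mathcal E_U(A_m)+O(kn^{-\eta}).\tag{2}$$

So the gain from superfluous breakpoints and their price are asymptotically independent. Overfitting occurs when the collection contains a set of breakpoints on which $U$ has unusually small energy.

**Remark 1.** The proof also shows that a penalty $\lambda_nD_m/n$ is consistent for every $r\le\infty$, provided that $2L\ln n\le\lambda_n\le n^{o(1)}$ w.h.p. The thresholds below that exceed $\ln n$ are therefore due to the randomness of the $V$-fold penalty.

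## 3. Polynomial collections

### 3.1. One superfluous breakpoint

**Theorem 1.** *Let $r=1$. If $V\le3$, then $\mathbb P(\widehat m=m^\star)\to0$. If $V\ge4$, then*
$$\mathbb P(\widehat m=m^\star)=\exp\left(-\frac{c_VD^\star\ln N}{\kappa^{(V-3)/2}}\right)+o(1),\qquad c_V=\frac{2\,\Gamma(\frac{V-2}2)}{\sqrt\pi\,\Gamma(\frac{V-3}2)}\left(\frac{V-1}2\right)^{(V-3)/2}.$$

Some comments are in order.

- Take $\kappa=\alpha\ln n$ with $\alpha>0$. The probability of identification tends to $0$ for $V\le4$ and to $1$ for $V\ge6$.
- The common choice $V=5$ is exactly critical. Since $c_5=2$, the limit is $\exp(-2aD^\star/\alpha)$. The calibration of BIC is $\alpha=1/2$, which gives $e^{-4aD^\star}$.
- The formula involves neither the noise level nor the law of the noise. Indeed, overfitting essentially means that $(Z_0,Z)$ enters a thin cone, and this event is unaffected by a change of time.

### 3.2. Several superfluous breakpoints

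**Theorem 2.** *Let $2\le r<\infty$. If $V\le3$, then $\mathbb P(\widehat m=m^\star)\to0$. If $V\ge4$, then*
$$\mathbb P(\widehat m=m^\star)\longrightarrow\begin{cases}1&\text{if }\kappa/(\ln n)^{(V-1)/(V-3)}\to\infty,\\ 0&\text{if }\kappa/(\ln n)^{(V-1)/(V-3)}\to0.\end{cases}$$

The exponent is larger than one for every $V$. For instance, take $s$ constant and allow at most three pieces, so that there are $O(N^2)$ models. With $\kappa=\alpha\ln n$, the constant model is rejected w.h.p., for all $\alpha$ and all $V$.

## 4. The collection of all partitions

The criterion is a sum over cells, so it can be minimized over $\mathcal M_n^{(\infty)}$ by dynamic programming. By Remark 1, a deterministic logarithmic penalty remains sufficient for this collection. The threshold for $V$-fold penalties, in contrast, exceeds every power of $\ln n$. Define
$$\Lambda_2=\Lambda_3=\infty,\qquad\Lambda_4=2\ln3,\qquad\Lambda_V=\frac{4\ln2}{V-3}\quad(V\ge5).$$

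**Theorem 3.** *Let $r=\infty$ and $V\ge2$.*

*(i) If $(\ln\kappa)^2/\ln N\to x\in[0,\infty)$, then*
$$\frac{\ln D_{\widehat m}}{\ln N}\longrightarrow\left(1-\frac x{\Lambda_V}\right)_+\quad\text{in probability.}$$

*(ii) If $\liminf(\ln\kappa)^2/\ln N>\Lambda_V$, then $\mathbb P(\widehat m=m^\star)\to1$.*

- If $\kappa$ is any power of $\ln n$, the procedure selects $N^{1-o(1)}$ false breakpoints, for every $V$.
- The partitions responsible for this have a Cantor-like structure. When $Z$ nearly revisits a point, two sets of small energy, one near each visit, can be joined at little cost. This can be repeated over a number of scales of order $\sqrt{\ln N}$.
- Joining sets in pairs is optimal for $V\ge5$, which explains the factor $\ln2$. For $V=4$ the path lives in $\mathbb R^3$, the critical dimension for triple points, and joining three sets at a time is optimal.

## 5. Discussion

### 5.1. Choosing $V$ for identification

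For prediction, every fixed $V$ gives the same first-order performance [Arl08]. For identification among histograms with free breakpoints, $V$ determines the order of magnitude of the factor that is needed. Two or three folds are not enough at any subpolynomial level.

This does not contradict the intuition behind the conjecture. For a fixed grid, the proof of Prop. 1 still applies, the finitely many nontrivial energies in (2) are almost surely positive, and $\kappa\to\infty$ suffices. Each single comparison resembles a Student test based on $V$ groups, as in Ibragimov and Müller [IM10]. The difficulty comes from minimizing over many such comparisons. Note that our collections contain short cells, so they do not satisfy the lower regularity assumption of the prediction theorem in [Arl08].

One remedy is to pool the penalty. Let $\bar m$ be the finest model and use $(D_m/D_{\bar m})\operatorname{pen}(\bar m)$. By (6) below and the law of large numbers, $n\operatorname{pen}(\bar m)/(\kappa D_{\bar m})$ lies between two positive constants w.h.p. Remark 1 then gives consistency for every $V\ge2$ as soon as $\kappa/\ln n\to\infty$. The pooled penalty, however, no longer follows the local noise level.

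### 5.2. Other cross-validation methods

Cross-validation has been applied to change-point problems by Arlot and Celisse [AC11]. Zou, Wang and Li [ZWL20] and Pein and Shah [PS21] give conditions under which it estimates the number of change-points consistently, and [PS21] also exhibits failures caused by large jumps. To choose the number of change-points, those methods estimate the breakpoints again on each training set. Here, as in [Arl08], every partition is a model of its own, and the failure occurs even without any jump. Our results do not apply to methods that re-estimate the breakpoints, nor to Algorithm 2 of [Arl08], whose folds depend on the model.

### 5.3. Remaining questions

All our statements are asymptotic. The convergence in Thm. 3 should be expected to be slow, since powers of $\ln N$ are neglected against $\exp(\sqrt{\ln N})$. We have not determined the probability of identification exactly at the thresholds of Thms. 2 and 3, nor studied a number of folds that grows with $n$.

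## Appendix A. Probabilistic tools

### A.1. Gaussian approximation

We use the following case of Sakhanenko's theorem [Sak84]. Independent centered variables $\xi_1,\dots,\xi_k$ bounded by $b$ can be coupled with independent centered Gaussian variables $\xi'_i$ of the same variances so that, for an absolute constant $c>0$,
$$\mathbb E\exp\Big(\frac cb\max_{l\le k}\Big|\sum_{i\le l}(\xi_i-\xi_i')\Big|\Big)\le1+k.$$

We also use a consequence of Lévy's modulus of continuity [MP10]. For a Brownian motion $W$ on a fixed bounded interval, there is a constant $L$ such that w.h.p., for all $t,u$,
$$|W(t)-W(u)|^2\le L\,(|t-u|\vee N^{-3})\ln N.\tag{3}$$

### A.2. Small balls and thin cones

The next lemma gathers estimates of a classical kind; see Dvoretzky and Erdős [DE51] and Spitzer [Spi58] for balls, and DeBlassie [DeB87] for cones. The use of logarithmic time goes back to Darling and Erdős [DE56]. A proof is given in Sect. B.7.

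**Lemma 2.** *Let $0<u<v$ and $\varepsilon>0$ depend on $N$, with $\ell=\ln(v/u)\to\infty$ and $\varepsilon\to0$.*

*(i) If $d\ge3$, then $\mathbb P(\exists t\in[u,v]:|Z(t)|\le\varepsilon\sqrt t)\le L\ell\varepsilon^{d-2}$.*

*(ii) For any $d\ge1$, this probability tends to one if $\int_\varepsilon^1y^{1-d}dy=o(\ell)$.*

*(iii) If $d\ge3$ and $\omega_d=\Gamma(\frac{d-1}2)/\big(\sqrt\pi\,\Gamma(\frac{d-2}2)\big)$, then*
$$\mathbb P\big(\forall t\in[u,v]:|Z(t)|>\varepsilon|Z_0(t)|\big)=\exp(-\omega_d\ell\varepsilon^{d-2})+o(1).$$

### A.3. Interpolating Brownian motion with bounded energy

**Theorem 4.** *Let $Z$ be a standard Brownian motion in $\mathbb R^d$, $d\ge1$, and put $\Lambda=\Lambda_{d+1}$. Let $\mathcal G$ be a deterministic grid of $[0,1]$ with spacings in $[1/(L_0N),L_0/N]$. Fix $x,\delta>0$, and call $A\subset\mathcal G$ an $x$-cluster if*
$$\operatorname{Card}(A)=K_x:=\big\lceil e^{\sqrt{x\ln N}}\big\rceil\qquad\text{and}\qquad\mathcal E_Z(A)\le1.$$
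*Then, w.h.p. as $N\to\infty$:*

*(i) every $x$-cluster has diameter at least $N^{-1+x/\Lambda-\delta}$;*

*(ii) every subinterval of $[0,1]$ of length $N^{-1+x/\Lambda+\delta}$ contains an $x$-cluster.*

In particular, for $d\ge3$, the largest number of grid points at which a function with $\int|g'|^2\le1$ can agree with $Z$ is
$$\exp\big((1+o_{\mathbb P}(1))\sqrt{\Lambda_{d+1}\ln N}\big).$$

To our knowledge this is new. The closest results concern the dimension of sets on which Brownian motion is regular (Balka and Peres [BP14]; Angel, Balka, Máthé and Peres [ABMP18]), and the number of i.i.d. points that a path of bounded energy can visit (Berger and Torri [BT19]). They describe polynomial orders of growth, whereas the order here is subpolynomial. The union bound in Lemma 3 below is in the spirit of Kaufman's proof of dimension doubling [Kau69].

## Appendix B. Proofs

### B.1. Notations and preliminary facts

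The letters $L$ and $c$ denote positive constants that do not depend on $n$ or $N$ and may change from line to line. We take $n$ large. By orthogonality, for $A\supset A^\star$,
$$\mathcal E_{Z\circ\tau}(A)=\mathcal E_U(A)+\mathcal E_{Z\circ\tau}(A^\star),\qquad c\,\mathcal E_Z(\tau(A))\le\mathcal E_{Z\circ\tau}(A)\le L\,\mathcal E_Z(\tau(A)).\tag{4}$$
Here $\mathcal E_{Z\circ\tau}(A^\star)=O_{\mathbb P}(1)$. The same holds for $Z_0$ and $U_0$.

For $t$ inside a cell $(t^-,t^+)$ of $m^\star$, let $\operatorname{dist}(t)$ be its distance to $A^\star$, and put
$$w(t)=\frac1{t-t^-}+\frac1{t^+-t},\qquad\psi(t)=\mathcal E_U(A^\star\cup\{t\})=w(t)|U(t)|^2,\qquad\psi_0(t)=w(t)U_0(t)^2.$$

**Transfer from Brownian motion.** Cut each cell of $m^\star$ into two halves. Read $(U_0,U)$ on one half, starting from its endpoint in $A^\star$ and using the clock $\tau$. We obtain a proper initial part of a Brownian bridge, plus an independent Lipschitz function vanishing at zero. By the Cameron–Martin theorem, its law is absolutely continuous with respect to Wiener measure. This law does not depend on $n$, so events of vanishing Wiener measure have vanishing probability.

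In particular, if $d\ge3$ and $\varepsilon^{d-2}\ln n\to0$, Lemma 2(i) gives
$$\psi(t)\ge\varepsilon^2\quad\text{for all }t\text{ with }\operatorname{dist}(t)\ge1/(L_0N),\quad\text{w.h.p.}\tag{5}$$
For every $d\ge3$, the choice $\varepsilon^2=(\ln n)^{-3}$ is allowed.

**A window of cheap breakpoints.** Suppose that $\varepsilon\to0$, $\varepsilon=n^{-o(1)}$ and $\int_\varepsilon^1y^{1-d}dy=o(\ln n)$. Define
$$T=N^{-1/4}\wedge\inf\{u\ge N^{-1/2}:|Z(u)|\le\varepsilon\sqrt u\},\qquad\mathcal W=\tau^{-1}\big([T,T+N^{-3/4}]\big).$$
The window $\mathcal W$ contains at least $cN^{1/4}$ grid cells. By Lemma 2(ii), $|Z(T)|\le\varepsilon\sqrt T$ w.h.p. On the first cell of $m^\star$, $U(t)-Z(\tau(t))$ is linear in $t$ with slope $O_{\mathbb P}(1)$. Hence (3) shows that, w.h.p., for all $t\in\mathcal W$,
$$\psi(t)\le L\varepsilon^2+LN^{-1/4}\ln n\le L\varepsilon^2 .$$

### B.2. Proof of Thm. 1

By Prop. 1, the only competitors of $m^\star$ are obtained by adding one grid point $t$. This changes $n\operatorname{crit}$ by
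$$\frac{2\kappa}d\psi(t)-\psi_0(t)+O(n^{-\eta}).$$
When $d\ge3$, we pass to a subsequence along which $\kappa^{-(d-2)/2}\ln N\to y\in[0,\infty]$.

*Case $d\le2$ or $y=\infty$.* We can choose $\varepsilon$ as required for the window, with $\kappa\varepsilon^2\to0$. Let $t$ be the first grid point of $\mathcal W$. Then $\kappa\psi(t)\to0$ in probability. Since $t$ is independent of $Z_0$, we have $\sqrt{\psi_0(t)}\ge\sigma_{\min}|G|-o_{\mathbb P}(1)$ with $G$ standard Gaussian. So adding $t$ decreases the criterion w.h.p.

*Case $d\ge3$ and $y<\infty$.* Let $h_n=(\ln n)^{10}$. Call a real $t$ *central* if $h_n/N\le\operatorname{dist}(t)\le1/h_n$.

In each half cell, the non-central grid points lie in two ranges of logarithmic length $O(\ln\ln n)$. Moreover $\kappa^{-(d-2)/2}=O(1/\ln n)$. By Lemma 2(iii) and the transfer argument, w.h.p. $\psi_0\le\kappa\psi/d$ on these ranges. By (5), adding such a point increases the criterion.

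For central $t$, let $t^\star$ be the nearest point of $A^\star$. Let $\Omega(\lambda)$ be the event that every central $t$ satisfies
$$\frac{2\lambda\kappa}d\,\big|Z(\tau(t))-Z(\tau(t^\star))\big|^2>\big|Z_0(\tau(t))-Z_0(\tau(t^\star))\big|^2.$$
The $2D^\star$ half cells involve independent Brownian motions, each over a range of logarithmic length $(1+o(1))\ln N$. By Lemma 2(iii),
$$\mathbb P(\Omega(\lambda))\to\exp\Big(-2D^\star\omega_d\big(\tfrac d{2\lambda}\big)^{(d-2)/2}y\Big).$$

Now replace $(U_0,U)(t)$ by the increments in the definition of $\Omega(\lambda)$, or move $t$ to a neighboring grid point. By (3), either operation changes $\sqrt{\psi(t)}$ and $\sqrt{\psi_0(t)}$ by $O(\sqrt{\ln n/h_n})$, uniformly over central $t$. Both quantities are $O(\sqrt{\ln n})$. So $\psi$ and $\psi_0$ change by $O((\ln n)^{-4})$, which is $o(\psi(t))$ by (5). The error $O(n^{-\eta})$ is also $o(\psi(t))$. Hence, for each fixed $\lambda>1$ and up to events of vanishing probability,
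$$\Omega(1/\lambda)\subset\{\widehat m=m^\star\}\subset\Omega(\lambda).$$
Letting $\lambda\downarrow1$ gives the result, since $c_V=2\omega_d(d/2)^{(d-2)/2}$. ∎

### B.3. Proof of Thm. 2

For $d\le2$, the competitor found in Sect. B.2 is still available. Let $d\ge3$, and note that $(V-1)/(V-3)=1+2/(d-2)$.

*Above the threshold.* Choose $\varepsilon$ with $\varepsilon^{d-2}\ln n\to0$ and $\kappa\varepsilon^2/\ln n\to\infty$. By (5) and monotonicity, w.h.p. every $A_m\supsetneq A^\star$ has $\mathcal E_U(A_m)\ge\varepsilon^2$. The price (2) then exceeds the gain (1), which is at most $Lr\ln n$.

*Below the threshold.* Choose $\varepsilon\to0$ with $\varepsilon^{d-2}\ln n\to\infty$ and $\kappa\varepsilon^2=o(\ln n)$, and consider the window $\mathcal W$. By the strong Markov property at $T$, the standardized increments of $(Z_0,Z)\circ\tau$ over its grid cells are independent standard Gaussian vectors $(G_0,G)\in\mathbb R\times\mathbb R^d$. Each satisfies
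$$G_0^2\ge\tfrac14\ln N\quad\text{and}\quad|G|^2\le1/\kappa$$
with probability $N^{-1/8+o(1)}$. There are at least $cN^{1/4}$ cells, so w.h.p. one of them, $[t,t')$, does. For $A=A^\star\cup\{t,t'\}$ we then have, w.h.p.,
$$\mathcal E_{U_0}(A)\ge c\ln n,\qquad\kappa\,\mathcal E_U(A)\le\kappa\psi(t)+\kappa\psi(t')+L=o(\ln n).$$
This model beats $m^\star$. ∎

### B.4. Proof of Thm. 3

Write $\Lambda=\Lambda_V$. Brownian scaling preserves energies, so Thm. 4 applies to the grid $\tau(\mathcal G)$.

*Lower bound on the dimension.* We may assume $x<\Lambda$. Fix $x'\in(x,\Lambda)$ and a small $\delta>0$. Put $K=K_{x'}$, so that $K\ge\kappa(\ln n)^2$. By Thm. 4(ii), w.h.p. there are $q=\lfloor cN^{1-x'/\Lambda-\delta}\rfloor$ $x'$-clusters lying in disjoint intervals. Choose them as a function of $Z$ only. Let $A$ be the union of $A^\star$ and their preimages under $\tau$.

All but at most $q+2D^\star$ gaps of $A$ are gaps of a cluster. By (3) and (4), $\mathcal E_U(A)\le Lq\ln n$. Conditionally on $Z$, the variable $\mathcal E_{Z_0}(\tau(A))$ is chi-square with at least $qK-1$ degrees of freedom. So $\mathcal E_{U_0}(A)\ge cqK$ w.h.p., by (4). Prop. 1 now gives
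$$-LD_{\widehat m}\ln n\le n\big[\operatorname{crit}(\widehat m)-\operatorname{crit}(m^\star)\big]\le-cqK.$$
Hence $D_{\widehat m}\ge q$ w.h.p. Let $x'\downarrow x$ and $\delta\downarrow0$.

*Upper bound and consistency.* The upper bound in (i) is trivial if $x=0$ or $d\le2$. Otherwise, and also for (ii), fix $0<x'<\liminf(\ln\kappa)^2/\ln N$. Put $K=K_{x'}$, so that $\kappa\ge K(\ln n)^5$, and let $k=D_{\widehat m}-D^\star$. Since $\operatorname{crit}(\widehat m)\le\operatorname{crit}(m^\star)$, Prop. 1 gives w.h.p.
$$\mathcal E_U(A_{\widehat m})\le\frac{Lk\ln n}\kappa\le\frac L{(\ln n)^4}\cdot\frac kK.$$

The set $\tau(A_{\widehat m})$ contains $\lfloor k/K\rfloor$ disjoint blocks of $K$ consecutive points. Let $q$ be the number of these blocks that are $x'$-clusters. By Thm. 4(i), $q\le LN^{1-x'/\Lambda+\delta}$ w.h.p. Every other block has energy greater than one, so (4) yields
$$\frac kK-1-q\le L\,\mathcal E_U(A_{\widehat m})+O_{\mathbb P}(1).$$
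The last two displays imply $k/K\le2q+O_{\mathbb P}(1)$. As $K=N^{o(1)}$, letting $x'\uparrow x$ and $\delta\downarrow0$ completes the proof of (i).

For (ii), take $x'>\Lambda$ and $\delta$ small. Then $q=0$ w.h.p., and so $\mathcal E_U(A_{\widehat m})=O_{\mathbb P}((\ln n)^{-4})$. By (5), w.h.p. this energy is at least $(\ln n)^{-3}$ unless $k=0$. ∎

### B.5. Proof of Prop. 1

For an interval $I$ with endpoints in $\mathcal G$, let $|I|$ be its length, $\widehat p_I=P_n(X\in I)$, and $\widehat\beta_I$ the mean of the responses in $I$. Equal blocks give $V^{-1}\sum_jP_n^{(-j)}=P_n$. Expanding the squares, we recover the formula of [Arl08]:
$$\operatorname{pen}(m)=\sum_{I\text{ cell of }m}\pi(I),\qquad\pi(I)=\frac{\kappa d}V\sum_{j=1}^V\big(\widehat p_I+\widehat p_I^{(-j)}\big)\big(\widehat\beta_I^{(-j)}-\widehat\beta_I\big)^2\ge0.$$

*Coupling.* Let $n_{I,j}$ be the number of $i\in B_j$ with $X_i\in I$, and $S_{I,j}$ the sum of the corresponding $\xi_i=Y_i-s(X_i)$. Put $\zeta=\sqrt{N\ln n/n}$. By Bernstein's inequality and a union bound, w.h.p.
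$$n_{I,j}=\frac{n|I|}V(1+O(\zeta))\quad\text{for all }I,j.$$

Condition on the grid cell $J$ containing each $X_i$. The $\xi_i$ are then independent, bounded and centered, with variances $|J|^{-1}\int_J\sigma^2$. Order each block by grid cell, and apply Sakhanenko's coupling independently in each block. W.h.p. all partial sums are approximated within $L\ln n$. Define $W_j(J)$ by
$$\sum_{i\in B_j,\ X_i\in J}\xi_i'=\sqrt{n_{J,j}/|J|}\;W_j(J),$$
using a fresh Gaussian variable if $n_{J,j}=0$. The $W_j(J)$ are independent, have laws $\mathcal N(0,\int_J\sigma^2)$, and are independent of the counts. We can thus realize them as the increments of $W_j\circ\tau$, for independent standard Brownian motions $W_1,\dots,W_V$. Write $W_j(I)$ for the increment of $W_j\circ\tau$ over $I$.

Replacing $\sqrt{n_{J,j}/|J|}$ by $\sqrt{n/V}$ in a sum over $J\subset I$ causes a conditionally Gaussian error of standard deviation $O(\zeta\sqrt{n|I|})$. There are $O(N^2)$ intervals. So w.h.p., for all $I$ and $j$,
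$$\frac{S_{I,j}}{\sqrt{n|I|/V}}=\frac{W_j(I)}{\sqrt{|I|}}+O(\zeta\sqrt{\ln n}),\qquad\frac{W_j(I)}{\sqrt{|I|}}=O(\sqrt{\ln n}).$$
Let $\overline W=V^{-1}\sum_jW_j$ and $Z_0=\sqrt V\,\overline W$. Let $Z$ be the vector $(W_j-\overline W)_j$, written in an orthonormal basis of the hyperplane of vectors with zero sum.

*Correct models.* Suppose that $s=\beta_I$ on $I$. Up to errors $O(\zeta\sqrt{\ln n})$,
$$\sqrt{n|I|}\,(\widehat\beta_I-\beta_I)=\frac{Z_0(I)}{\sqrt{|I|}},\qquad\sqrt{n|I|}\,\big(\widehat\beta_I^{(-j)}-\widehat\beta_I\big)=-\frac{\sqrt V}d\cdot\frac{W_j(I)-\overline W(I)}{\sqrt{|I|}}.$$
Hence, for $0<\eta<(1-a)/2$,
$$n\widehat p_I(\widehat\beta_I-\beta_I)^2=\frac{Z_0(I)^2}{|I|}+O(n^{-\eta}),\qquad n\pi(I)=\frac{2\kappa}d\cdot\frac{|Z(I)|^2}{|I|}+O(n^{-\eta}).\tag{6}$$
These quantities are at most $L\ln n$ and $L\kappa\ln n$ respectively.

If $A_m\supset A^\star$, then $nP_n\gamma(\widehat s_m)=\sum_i\xi_i^2-\sum_In\widehat p_I(\widehat\beta_I-\beta_I)^2$. At most $3k$ cells belong to only one of $m$ and $m^\star$. So (1) and (2) follow from (4) and (6).

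*Other models.* Suppose that $A_m$ misses a jump of $s$, and define $m'$ by $A_{m'}=A_m\cup A^\star$. The two cells of $m'$ adjacent to that jump lie in the same cell of $m$. Each holds at least $cn/N$ observations, and their means differ by at least $c$. Therefore
$$n\big[P_n\gamma(\widehat s_m)-P_n\gamma(\widehat s_{m'})\big]\ge cn/N.$$
At most $2D^\star$ cells of $m'$ are not cells of $m$, so $n[\operatorname{pen}(m')-\operatorname{pen}(m)]\le L\kappa\ln n=n^{o(1)}$. Thus $n[\operatorname{crit}(m)-\operatorname{crit}(m')]\ge cn/N$, which excludes $m$ when $r=\infty$. When $r<\infty$, $D_{m'}$ is bounded, and (1)–(2) give $n[\operatorname{crit}(m')-\operatorname{crit}(m^\star)]\ge-L\ln n$. Then $m^\star$ beats $m$.

The same argument excludes these models for the penalty of Remark 1, and (1) excludes the strict refinements of $m^\star$. ∎

### B.6. Proof of Thm. 4

Throughout this section, $Q=\lceil\ln N\rceil$. Part (i) is trivial for $d\le2$, so we assume $d\ge3$ in Sects. B.6.1 and B.6.2.

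#### B.6.1. Flat sets

Call $A\subset\mathcal G$ *$M$-flat* if $|Z(t)-Z(u)|^2\le|t-u|/M$ for all $t,u\in A$. Subsets of an $M$-flat set are $M$-flat. By monotonicity of the energy, any set with $\mathcal E_Z(A)\le1/M$ is $M$-flat.

The first lemma says that the improbability of a flat set cannot exceed the entropy of its location, at whatever resolutions its points are described.

**Lemma 3.** *Let $M=M_N\in[2,N]$. W.h.p., for every $M$-flat set $\{t_0<\dots<t_q\}$ with gaps $g_i=t_i-t_{i-1}$, and all $\rho_0,\dots,\rho_q\in[N^{-3},1]$,*
$$\frac d2\sum_{i=1}^q\ln_+\Big(M\wedge\frac{g_i}{\rho_{i-1}\vee\rho_i}\Big)\le\sum_{i=1}^q\ln_+\frac{g_i\vee\rho_{i-1}}{\rho_i}+Lq\ln\ln N+L\ln N.\tag{7}$$

*Proof.* Round each $\rho_i$ up to a power of two, and let $\bar g_i$ be $g_i$ rounded in the same way. Using these values in (7) changes each term by $O(1)$. Call $(q,(\rho_i),(\bar g_i))$ the *type*. For each $q$, there are at most $(L\ln N)^{2q+1}$ types. Let $\mathcal C$ be the left side of (7) and $\mathcal H$ the sum on its right side, both computed from the type.

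Let $u_i$ be the largest multiple of $\rho_i$ not exceeding $t_i$. Fix the type. There are at most $2N^3$ choices for $u_0$. Given $u_{i-1}$, there are at most $2+(\bar g_i+\rho_{i-1})/\rho_i$ choices for $u_i$. So at most $2N^3L^qe^{\mathcal H}$ sequences $(u_i)$ are possible.

Put $M_i=M\wedge(\bar g_i/(\rho_{i-1}\vee\rho_i))$. If $M_i\ge8$, the interval $J_i=[u_{i-1}+\rho_{i-1},u_i]$ lies in $[t_{i-1},t_i]$ and has length at least $g_i/2$. On the event (3), flatness implies that the increment of $Z$ over $J_i$ has squared norm at most
$$L\,(g_i/M+\rho_{i-1}+\rho_i)\ln N\le L\,|J_i|\ln N/M_i.$$
Given the type and $(u_i)$, the $J_i$ are deterministic and have disjoint interiors. So these constraints hold together with probability at most $(L\ln N)^{dq/2}e^{-\mathcal C}$.

Sum this bound over all sequences and all types with $\mathcal C>\mathcal H+L'q\ln\ln N+5\ln N$. For $L'$ large enough, the sum tends to zero. ∎

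**Lemma 4.** *Fix $\beta>\Lambda/2$, and let $M=M_N\le N$ satisfy $\ln M/\ln\ln N\to\infty$. W.h.p., for all $0<\rho\le\ell\le1$, every $M$-flat set $A$ with gaps at least $\rho$ and diameter at most $\ell$ satisfies*
$$\operatorname{Card}(A)\le L\,(\ell/\rho)^{\beta/\ln M}\ln N.$$

*Proof.* We argue deterministically on the event of Lemma 3. We may assume that $A$ has at least two points and that $\rho$ is its smallest gap.

*Case $d\ge4$, where $\Lambda/2=2\ln2/(d-2)$.* We may assume $\operatorname{Card}(A)\ge2Q$. Let $H$ be the largest integer with $Q2^H\le\operatorname{Card}(A)$. Take $Q$ disjoint groups of $2^H$ consecutive points of $A$.

Within a group $A_0$, build $A_0\supset A_1\supset\dots\supset A_H$ as follows. Cut the convex hull of $A_{h-1}$ at its midpoint, and let $A_h$ be its points in the more populated closed half. Let $v_h$ be the endpoint of the hull outside that half. Then $\operatorname{Card}(A_h)\ge2^{H-h}$, and $v_h$ is at distance at least $\operatorname{diam}(A_h)$ from the hull of $A_h$. Pick a *core* $z\in A_H$. On each side of $z$, the successive distances from $z$ to the points $v_h$ have ratios at least $2$.

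Apply (7) to the $Q(H+1)$ points $z,v_1,\dots,v_H$ of all groups. Give a point $t$ the resolution $(|t-z|\vee\rho)/M$, where $z$ is the core of its group. A gap inside a group satisfies
$$M/2\le\frac{g_i}{\rho_{i-1}\vee\rho_i}\le M,$$
so the left side of (7) is at least $\frac d2QH\ln(M/2)$. In the sum on the right side:

- a gap to the right of the core contributes at most $\ln M$;
- a gap to the left of the core contributes at most $\ln M+\ln(\rho_{i-1}/\rho_i)$;
- the gap entering the group contributes at most $\ln(\ell/\rho_i)$.

By telescoping, each group contributes at most $H\ln M+\ln(M\ell/\rho)$. Dividing (7) by $Q$ gives
$$\Big(\frac{d-2}2-o(1)\Big)H\ln M\le\ln(\ell/\rho)+L\ln M.$$
The claim follows from $\operatorname{Card}(A)<Q2^{H+1}$.

*Case $d=3$, where $\Lambda/2=\ln3$.* For $y>0$, put $\nu(y)=\sum_g\min(1,g/y)$, the sum being over the gaps of $A$. Equivalently, $y(1+\nu(y))$ is the Lebesgue measure of $A+[0,y]$.

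For $u\in[N^{-3},1]$, extract greedily from left to right a subset $A'$ with gaps at least $u$ and $A\subset A'+[0,u)$. Let $A'$ have $q$ gaps and associated function $\nu'$. The Lebesgue measure formula gives
$$0\le\nu(y)-\nu'(y)\le(q+1)u/y,\qquad q=\nu'(u)\le\nu(u).$$
Moreover, for $g\ge u$,
$$\int_u^{Mu}\min\Big(1,\frac gy\Big)\frac{dy}y\le\ln\Big(M\wedge\frac gu\Big)+1,\qquad\int_u^\infty\min\Big(1,\frac gy\Big)\frac{dy}y=\ln\frac gu+1.$$
So (7), applied to $A'$ with all resolutions equal to $u$, yields
$$\frac32\int_u^{Mu}\nu(y)\frac{dy}y\le\int_u^\infty\nu(y)\frac{dy}y+L\nu(u)\ln\ln N+L\ln N.\tag{8}$$
This extends to $0<u<N^{-3}$. Indeed, $\nu$ is constant on $(0,N^{-2}]$, so decreasing $u$ leaves the left side unchanged and increases the right side.

Let $\theta=\beta/\ln M$ and $\Sigma=\int_0^\ell\nu(y)y^{\theta-1}dy$, which is finite. Multiply (8) by $\theta u^{\theta-1}$ and integrate over $(0,\ell]$. By Fubini's theorem and the bound $\nu(y)\le\ell/y$,
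$$\tfrac32(1-e^{-\beta})\,\Sigma\le\Sigma+L\theta\,\Sigma\ln\ln N+L\ell^\theta\ln N.$$
Since $\beta>\ln3$, the coefficient on the left exceeds one. Also $\theta\ln\ln N\to0$. Hence $\Sigma\le L\ell^\theta\ln N$. Finally, $\nu=\operatorname{Card}(A)-1$ on $(0,\rho]$, so $\Sigma\ge(\operatorname{Card}(A)-1)\rho^\theta/\theta$. ∎

#### B.6.2. Proof of (i)

The idea is to zoom into a cluster. Each step lowers the energy, so Lemma 4 applies with a larger $M$ at the next step.

Fix an integer $R\ge3$ and $\beta'>\beta>\Lambda/2$. Put $K=K_x$ and $M=\lfloor K^{1/R}\rfloor$. We work on the event where Lemma 4 holds for $M,M^2,\dots,M^R$.

A set of energy at most $E$ can be cut into at most $M$ blocks of consecutive points, each of energy at most $E/M$. To do so, divide $[0,E]$ into $M$ equal parts and group the points by their cumulative energy.

Let $A$ be an $x$-cluster. We construct $A\supset A_1\supset\dots\supset A_{R-1}$ with
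$$\operatorname{Card}(A_i)\ge K(2M)^{-i},\qquad\mathcal E_Z(A_i)\le M^{-i}.$$
For $A_1$, take the largest block of the cut just described. Given $A_i$, put
$$\rho=\operatorname{diam}(A_i)\exp\big(-i(\ln M)^2/\beta'\big).$$
The set $A_i$ is $M^i$-flat. By Lemma 4, its subsets with gaps at least $\rho$ have at most $LM^{\beta/\beta'}\ln N\le M$ points. So $A_i$ can be cut greedily into at most $M$ blocks of diameter less than $\rho$. Superimposing this cut and the energy cut gives at most $2M$ blocks. Let $A_{i+1}$ be the largest.

The set $A_{R-1}$ has at least $M/2^{R-1}\ge2$ points, so its diameter is at least $1/(L_0N)$. Therefore
$$\ln\big(L_0N\operatorname{diam}A\big)\ge\sum_{i=1}^{R-2}\frac{i(\ln M)^2}{\beta'}=(1+o(1))\,\frac{(R-1)(R-2)}{R^2}\cdot\frac{x\ln N}{2\beta'}.$$
Take $R$ large and $\beta'$ close to $\Lambda/2$. ∎

#### B.6.3. Proof of (ii)

For an integer $b\ge2$, put $p_b=\max\{1,(b-1)(d-2)/2\}$. For every $d\ge1$,
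$$\Lambda=\sup_{b\ge2}\frac{2\ln b}{p_b}.\tag{9}$$
Indeed, $p_b=1$ when $d\le2$. Since $\ln b/(b-1)$ is decreasing, the supremum is attained at $b=3$ when $d=3$, and at $b=2$ when $d\ge4$. Fix $b$.

**Lemma 5.** *For every integer $M\ge3$, with probability at least $cM^{1-p_b}(\ln M)^{-b}$, there are integers $j_i\in[(2i-2)M,(2i-1)M)$, $1\le i\le b$, such that $|Z(j_{i+1})-Z(j_i)|\le1$ for all $i<b$.*

*Proof.* Let $S$ count these tuples, and put $v=b-(b-1)d/2$. Independence of increments gives $\mathbb ES\ge cM^v$.

For two tuples $j,j'$, put $a_i=1+|j_i-j_i'|$ and $\Delta_i=Z(j_i')-Z(j_i)$. If both tuples are counted, the independent vectors $\Delta_i$ lie within distance $2b$ of one another. Condition on $\Delta_{i_0}$, where $i_0$ minimizes $a_i$. This event then has probability at most
$$L\prod_{i\ne i_0}a_i^{-d/2}\le L\prod_{i=1}^ba_i^{-(b-1)d/(2b)}.$$
It depends only on the increments of $Z$ inside the $b$ windows. Given those increments, the $b-1$ increments between the windows are independent $\mathcal N(0,MI_d)$ vectors. So $j$ is counted with conditional probability at most $LM^{-(b-1)d/2}$. Summing over $j$ and $j'$,
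$$\mathbb ES^2\le LM^v\Big(\sum_{k=1}^Mk^{-(b-1)d/(2b)}\Big)^b\le LM^{v+v_+}(\ln M)^b.$$
Conclude with $\mathbb P(S>0)\ge(\mathbb ES)^2/\mathbb ES^2$ and $v-v_+=1-p_b$. ∎

Let $H=\lceil\ln K_x/\ln b\rceil$, so that $H=O(\sqrt{\ln N})$. Put $T_0=L_0/N$ and, for $1\le h\le H$,
$$M_h=Q^2b^{H-h},\qquad T_h=T_{h-1}M_h^{p_b}Q^{b+3}.$$

At level $h$, tile the time axis with blocks of length $2bM_hT_{h-1}$. Call a block *good* if the event of Lemma 5 occurs in it, with $M=M_h$, time unit $T_{h-1}$ and space unit $\sqrt{T_{h-1}}$. Blocks of one level are good independently of each other. An interval of length $T_h$ contains at least $cM_h^{p_b-1}Q^{b+3}$ consecutive blocks. Such a run has no good block with probability at most $e^{-cQ^3}$. There are $H$ levels and at most $LN$ starting blocks per level. So w.h.p., for every $h$, every subinterval of $[0,1]$ of length $T_h$ contains a good block.

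Work on this event and on (3). We show by induction that every closed subinterval of $[0,1]$ of length $T_h$ contains $b^h$ grid points of energy at most $E_h$, where
$$E_0=0,\qquad E_h=bE_{h-1}+L\ln N/M_h.$$
The case $h=0$ is clear. For $h\ge1$, take a good block, with origin $u$ and tuple $(j_i)$. In each interval $u+[j_i,j_i+1]T_{h-1}$, choose a set given by the induction hypothesis. The $b-1$ gaps between these sets have length at least $M_hT_{h-1}$. By (3) and goodness, the increment of $Z$ across each of them has squared norm at most $LT_{h-1}\ln N$. The union of the $b$ sets therefore has energy at most $E_h$.

At the last level,
$$E_H=\sum_{h=1}^Hb^{H-h}\frac{L\ln N}{M_h}\le\frac{LH}{\ln N}\le1,$$
and
$$\ln(NT_H)=\frac{p_b\ln b}2H^2+O(H\ln\ln N)=(1+o(1))\,\frac{p_b\,x}{2\ln b}\ln N.$$
Since $b^H\ge K_x$, each set of level $H$ contains an $x$-cluster. By (9), we can choose $b$ so that $T_H\le N^{-1+x/\Lambda+\delta}$. ∎

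### B.7. Proof of Lemma 2

(i) The probability that $Z$ visits the ball of radius $\varepsilon\sqrt{2t}$ after time $t$ is at most $\mathbb E(\varepsilon\sqrt2/|Z(1)|)^{d-2}\le L\varepsilon^{d-2}$. Cover $[u,v]$ by $O(\ell)$ intervals $[t,2t]$.

For the other two parts, consider a one-dimensional diffusion with stationary density $\phi$ and generator $f\mapsto(\phi f')'/(2\phi)$. Its mean hitting time of $\theta$, starting from $z>\theta$, is
$$2\int_\theta^z\frac1{\phi(y)}\int_{y'>y}\phi(y')\,dy'\,dy.\tag{10}$$

(ii) The process $e^{-t/2}|Z(e^t)|$ is a stationary diffusion of this kind, with $\phi(y)\propto y^{d-1}e^{-y^2/2}$. By (10) and Markov's inequality, it enters $[0,\varepsilon]$ within time $O_{\mathbb P}(1+\int_\varepsilon^1y^{1-d}dy)=o_{\mathbb P}(\ell)$.

(iii) Let $W=(Z_0,Z)$. By the skew-product decomposition, $W/|W|$ after time $u$ is a spherical Brownian motion with uniform initial law, run with the clock $\int_u^t|W|^{-2}$. By the ergodic theorem, in probability,
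$$\frac1\ell\int_u^v|W|^{-2}\longrightarrow\mathbb E|W(1)|^{-2}=\frac1{d-1}.$$

The angle in $[0,\pi/2]$ between the spherical motion and the first axis is a diffusion as above, with
$$\phi(y)=\frac{\sin^{d-1}y}{I_d},\qquad I_d=\frac{\sqrt\pi\,\Gamma(d/2)}{2\,\Gamma((d+1)/2)}.$$
Let $T$ be its entrance time into $[0,\theta]$, where $\theta=\arctan\varepsilon$. By (10),
$$\mu:=\mathbb E_{\pi/2}T\sim\frac{2I_d}{d-2}\,\varepsilon^{2-d}.$$

For $\lambda>0$, the function $f(z)=\mathbb E_ze^{-\lambda T/\mu}$ satisfies
$$1-f(\pi/2)=\frac{2\lambda}\mu\int_\theta^{\pi/2}\frac1{\phi(y)}\int_y^{\pi/2}f(y')\phi(y')\,dy'\,dy.$$
For fixed $z>0$, the mean time to reach $z$ from $\pi/2$ is finite and does not depend on $\varepsilon$. By the strong Markov property, $f(z)-f(\pi/2)\to0$. By dominated convergence, the right side above equals $\lambda f(\pi/2)+o(1)$. So $f(z)\to1/(1+\lambda)$ for every $z>0$, and $T/\mu$ converges in law to a standard exponential variable.

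The probability in (iii) is thus $\exp(-\ell/((d-1)\mu))+o(1)$. Finally, $1/((d-1)\mu)\sim\omega_d\varepsilon^{d-2}$. ∎
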